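# Optimal Discretization and Memory Requirements for Average-Cost Inventory Models with Hidden Markov Demand

Claude

*Autonomous unpublished manuscript*

We study a periodic-review inventory system with backlogging, linear holding and shortage costs, a constant lead time, and demand driven by a hidden Markov chain with $N$ states. An optimal policy tracks a belief about the hidden state. For fixed $N$, we determine the worst-case error in long-run average cost when this belief is replaced by one of $K$ values. We assume that every state has mean demand at most $\mu$ and a probability of positive demand bounded away from zero. The transition matrix is arbitrary. We construct a grid that yields a lower bound and a randomized base-stock policy, both within $O(K^{-1/(N-1)})$ of the optimal cost. Our main result is that this rate cannot be improved when $\mu\ge N$. For every $K$ there is an instance on which every $K$-point discretization, and every policy with $K$ memory states and order-up-to levels in a fixed bounded range, errs by $\Omega(K^{-1/(N-1)})$. The policy may be tailored to the instance, randomize, and read a clock. Thus $(N-1)\log_2(1/\varepsilon)+O(1)$ bits of memory are necessary and sufficient for $\varepsilon$-optimality in the worst case. For $N\ge3$, the standard regular grid has worst-case error of exact order $K^{-1/(2(N-1))}$, so it needs the square of the optimal number of points.

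*Key words:* inventory control; hidden Markov demand; long-run average cost; belief discretization; finite-state controllers

## 1. Introduction

A firm seldom observes the market conditions that drive its demand. It infers them from past demand, and the inference is hardest when conditions change rarely and each period reveals little. Hidden Markov models describe this situation, and their optimal replenishment policies have a simple form: update a probability distribution over the demand states, called the *belief*, and order up to a level that depends on it. Avcı et al. (2020) establish this form under the average-cost criterion for ergodic demand chains.

The belief ranges over a continuum, so the optimal policy cannot be tabulated. Avcı et al. (2020) replace the continuum by the regular grid of Lovejoy (1991) and obtain a lower bound on the optimal cost. They observe numerically that the bound converges, and they use it to evaluate a myopic policy. Their study raises three questions. How fine must the grid be before its bound can be trusted? Is the regular grid the right one? Could some other summary of the demand history support near-optimal ordering with far fewer states?

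We answer these questions in the worst case over demand models with a given number $N$ of states. We assume a bound on mean demand and a lower bound on the probability of positive demand (Assumption 1), and nothing about the transition matrix. The table shows the results. Constants depend on $N$, the costs, the lead time, and the bounds in Assumption 1. The lower bounds require that mean demands as large as $N$ be allowed.

| Approximation with $K$ states | Worst-case error | States needed for error $\varepsilon$ |
|---|---|---|
| Regular grid, $N\ge3$ | $\Theta(K^{-1/(2(N-1))})$ | $\Theta(\varepsilon^{-2(N-1)})$ |
| Best discretization | $\Theta(K^{-1/(N-1)})$ | $\Theta(\varepsilon^{-(N-1)})$ |
| Best finite-state controller (defined in Section 3) | $\Theta(K^{-1/(N-1)})$ | $\Theta(\varepsilon^{-(N-1)})$ |

One explicit grid, which we call the *square-root grid*, attains the rates in the last two rows (Theorem 1). The regular grid does worse because it rounds small probabilities too coarsely, which leaks information about rare events (Theorem 2).

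The lower bound for controllers is our main result (Theorem 3). It does not follow from covering the belief space, because a controller need not store a belief and its decisions may be very coarse. In our hard instances the myopic policy is optimal and uses only two order-up-to levels. Yet choosing well between these two levels requires as much memory as storing all $N-1$ coordinates of the belief to precision $\varepsilon$. The proof extracts from any good controller a martingale that fluctuates in every direction. A discrete maximum principle then shows that such a martingale needs many states.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 develops our two tools. Section 5 analyzes the two grids, Section 6 proves the general lower bound, and Section 7 concludes.

## 2. Related Literature

Song and Zipkin (1993) characterize optimal policies when the modulating chain is observed. For a hidden chain, Treharne and Sox (2002) treat finite horizons, Malladi et al. (2018) give conditions for myopic optimality, and Avcı et al. (2020) treat the average cost. These papers do not determine how many states an approximation needs.

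For general partially observed Markov decision processes (POMDPs), Lovejoy (1991) and Zhou and Hansen (2001) develop grid approximations under discounting. Yu and Bertsekas (2004) show that such grids give lower bounds on the average cost. These bounds converge when the optimal cost is constant and the differential cost is continuous. Demirci et al. (2024) obtain error bounds under a contraction condition on the filter. Yu and Bertsekas (2008) and Chatterjee et al. (2022) prove the existence of near-optimal finite-memory policies, and Kutay et al. (2026) study limits on controller memory. The optimal average cost of a general POMDP cannot be approximated by any algorithm (Madani et al. 2003). Uniform rates are possible in our problem because orders do not affect what the firm learns and excess stock is eventually depleted.

Several of our ingredients have precedents. Relative entropy is used to analyze approximate or wrongly initialized filters by Boyen and Koller (1998) and Clark et al. (1999). Sharan et al. (2018) use it to obtain prediction guarantees without mixing. Kartowsky and Tal (2019) and Ordentlich and Tal (2021) show that a single $K$-point quantization of a posterior can be performed with a change of order $K^{-2/(N-1)}$ in mutual information. Like the latter paper, we reduce the construction to binary coordinates.

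Memory lower bounds for testing a coin go back to Hellman and Cover (1970). Braverman et al. (2020) show that computing the majority of $L$ random bits with small constant error takes $\Omega(\log L)$ bits of memory. Our counting argument adapts the parabolic Aleksandrov–Bakelman–Pucci method of Krylov (1976) and Tso (1985), for which Kuo and Trudinger (1993) give a discrete version.

To our knowledge, the following contributions are new:

- average-cost error bounds for belief discretization in this model that are uniform over all transition matrices;
- the exact worst-case order of the regular-grid error for $N\ge3$;
- matching lower bounds for all discretizations and all finite-state controllers.

## 3. Problem Formulation

The demand state is a Markov chain on $\{1,\dots,N\}$, $N\ge2$, with transition matrix $P=(p_{ij})$. In state $i$, demand has probability mass function $r_i$ on the nonnegative integers. Only the demands $w_1,w_2,\dots$ are observed. Beliefs are probability row vectors. From a given $\pi^1$ they evolve by $\pi^{t+1}=T(\pi^t,w_t)$, where

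$$\hat r_\pi(w)=\sum_i\pi_ir_i(w),\qquad T_j(\pi,w)=\frac{\sum_i\pi_ir_i(w)p_{ij}}{\hat r_\pi(w)}.$$

If $\hat r_\pi(w)=0$, we let $T(\pi,w)$ be uniform.

The inventory position starts at $y_1=0$. In period $t$ the firm raises it to an integer $z_t\ge y_t$, and then $y_{t+1}=z_t-w_t$. The lead time is $l\ge0$, and the unit holding and shortage costs are $h,b>0$. With $\Sigma=w_1+\dots+w_{l+1}$, the one-period cost is

$$g(\pi,z)=\mathbb E_\pi\big[h(z-\Sigma)^++b(\Sigma-z)^+\big],$$

which is linear in $\pi$. We omit the linear ordering cost, as Avcı et al. (2020) do in their computations.

For a random sequence $(a_t)$, let $\overline{\operatorname{av}}\,a_t$ and $\underline{\operatorname{av}}\,a_t$ be the upper and lower limits of $\tau^{-1}\sum_{t\le\tau}\mathbb Ea_t$. The cost of a policy is $J=\overline{\operatorname{av}}\,g(\pi^t,z_t)$. Its infimum over all nonanticipative, possibly randomized policies is $\lambda^*$, which may depend on $\pi^1$.

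**Assumption 1.** *For given $\mu>0$ and $D\ge1$, every $r_i$ has mean at most $\mu$ and satisfies $r_i(0)\le1-1/D$.*

We impose this assumption throughout and define

$$M=\lceil(l+1)\mu(b+h)/h\rceil,\qquad B=2(l+1)(b+h)M+hDM^2.$$

Neither constant depends on $P$ or $N$. The marginal cost

$$f(\pi,k)=g(\pi,k)-g(\pi,k-1)=h-(b+h)\mathbb P_\pi\{\Sigma\ge k\}\tag{1}$$

is nondecreasing in $k$ and equals $-b$ for $k\le0$. By Markov's inequality it is positive for $k>M$. Replacing every $z_t$ by $\min\{z_t,M\}$ therefore does not increase cost, and it preserves feasibility. We may thus restrict attention to $z_t\le M$.

A *rounding rule* $R$ measurably assigns a random belief $R(p)$ to each belief $p$, with fresh randomness at every use. In the *$R$-model*, the first belief is $R(\pi^1)$. At belief $q$, the firm pays $g(q,z)$, demand $w$ is drawn from $\hat r_q$, and the next belief is $R(T(q,w))$. We write $\lambda_R$ for the optimal average cost of this model. The identity rule gives the original problem.

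A **$K$-point discretization** is a rule that takes at most $K$ values and satisfies $\mathbb ER(p)=p$ for every $p$. The probabilities of its values are the convex multipliers of Avcı et al. (2020, Section 5). Let $q^t$ be the beliefs in such a model, and compute $\pi^t$ exactly from the same demands. Since $\hat r_q(w)T(q,w)$ is linear in $q$, induction gives

$$\mathbb E[q^t\mid w_1,\dots,w_{t-1}]=\pi^t.\tag{2}$$

Hence the demands have their true law, and a policy that uses only past demands has the same cost in both models. This yields the known inequality $\lambda_R\le\lambda^*$.

A **$K$-state controller** has a memory variable with at most $K$ values. It chooses $z_t\in\{0,\dots,M\}$, $z_t\ge y_t$, from $t$, $y_t$, and its memory. It then updates its memory from these quantities, $z_t$, and $w_t$. Both steps may use fresh randomness and may depend arbitrarily on the instance. The range $\{0,\dots,M\}$ contains the optimal levels, and it prevents the inventory position from serving as unlimited extra memory.

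## 4. Analytical Results

We first bound the cost of acting on a rounded belief. We then show that a martingale with few states cannot fluctuate in all directions for long.

### 4.1. The Cost of a Rounded Belief

Our starting point is the familiar unit-by-unit analysis of base-stock systems (see Song and Zipkin 1993 and Muharremoglu and Tsitsiklis 2008). It gives an optimality equation in which a function of the belief takes the place of the constant average cost. The resulting bounds do not involve $P$.

**Proposition 1.** *For every rounding rule $R$, there are a bounded function $m$, a function $\Phi$ with $0\le\Phi\le hDM^2$, and levels $S_R(q)\in\{0,\dots,M\}$ such that, for all $q$ and $y\le M$,*

$$m(q)+\Phi(q,y)=\min_{y\le z\le M}\big\{g(q,z)-g(q,0)+\mathbb E\,\Phi(q',z-w)\big\},\tag{3}$$

*where $w\sim\hat r_q$ and $q'=R(T(q,w))$. The minimum is attained at $z=\max\{y,S_R(q)\}$.*

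*Proof.* For $k\le M$, set $G_0=0$ and

$$G_{j+1}(q,k)=\big(f(q,k)+\mathbb EG_j(q',k-w)\big)^+.$$

By induction, $G_j$ is nondecreasing in $j$ and in $k$, and $0\le G_j(q,k)\le hDk^+$. For the last bound, use $f=-b$ when $k\le0$, and use $f\le h$ and $\mathbb E(k-w)^+\le k-1/D$ when $k\ge1$.

The limit $G$ satisfies $G=F^+$, where $F(q,k)=f(q,k)+\mathbb EG(q',k-w)$. Put $\Phi(q,y)=\sum_{k\le y}G(q,k)$. The expression in braces in (3) vanishes at $z=0$ and has increments $F(q,z)$. These increments are nondecreasing and equal $-b$ for $z\le0$. Let $S_R(q)$ be the largest $k\le M$ with $F(q,k)\le0$, and put $m(q)=\sum_{k=1}^{S_R(q)}F(q,k)$. Both claims follow. □

On a finite grid, the levels $S_R$ thus solve a finite optimal stopping problem. They remain nearly optimal in any related model whose one-period forecasts are close on average.

**Lemma 1.** *Let $R$ and $R'$ be rounding rules. Suppose that one is the identity and the other moves every belief by at most $\theta$ in expected $\ell_1$ distance. Run the $R'$-model, with beliefs $p^t$, and compute $q^{t+1}=R(T(q^t,w_t))$ from its demands and a fixed $q^1$. If $\overline{\operatorname{av}}\,\|\hat r_{p^t}-\hat r_{q^t}\|_1\le\theta$, then the policy $z_t=\max\{y_t,S_R(q^t)\}$ costs at most $\lambda_{R'}+B\theta$ in the $R'$-model.*

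*Proof.* Let $\mathbb E_t$ denote expectation given everything that precedes $w_t$. Let $\nu_j(p)$ be the law of the first $j$ demands in the original model under belief $p$, and put $\theta_{t,j}=\|\nu_j(p^t)-\nu_j(q^t)\|_1$. We have $\nu_{j+1}(p)(w,\cdot)=\hat r_p(w)\nu_j(T(p,w))$, and $\nu_j$ is an $\ell_1$ contraction. Therefore

$$\theta_{t,j+1}\le\theta_{t,1}+\theta+\mathbb E_t\theta_{t+1,j},$$

and $\overline{\operatorname{av}}\,\theta_{t,j}\le2j\theta$ by induction.

Consider any policy with $z_t\le M$. By (1) and the bounds on $\Phi$, the quantity

$$g(p^t,z_t)-g(p^t,0)+\mathbb E_t\Phi(q^{t+1},y_{t+1})$$

differs from the expression in braces in (3), evaluated at $(q^t,z_t)$, by at most

$$e_t=\tfrac12(b+h)M\theta_{t,l+1}+\tfrac12hDM^2\theta_{t,1}.$$

We apply (3) and sum over $t$, so that the terms in $\Phi$ telescope:

$$\sum_{t\le\tau}\mathbb Eg(p^t,z_t)\ge\sum_{t\le\tau}\mathbb E\big[g(p^t,0)+m(q^t)-e_t\big]-hDM^2.$$

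The stated policy attains the minimum in (3), so its total cost is at most $\sum_{t\le\tau}\mathbb E[g(p^t,0)+m(q^t)+e_t]$. The processes $p^t$, $q^t$, and $e_t$ do not depend on the policy, and $2\,\overline{\operatorname{av}}\,e_t\le B\theta$. The lemma follows. □

Let $\mathrm{KL}$ denote relative entropy with natural logarithms. The next result reduces both approximation problems to a property of a single rounding.

**Proposition 2.** *(i) If a discretization $R$ satisfies $\mathbb E\,\mathrm{KL}(R(p)\|p)\le\eta$ for all $p$, then $0\le\lambda^*-\lambda_R\le B\sqrt{2\eta}$.*

*(ii) Suppose that a rounding rule $R$ takes values among $K$ strictly positive beliefs, and that $\mathbb E\log(p_i/R(p)_i)\le\eta$ whenever $p_i>0$. Start from any of these beliefs, store $q^{t+1}=R(T(q^t,w_t))$, and use the base-stock level $S_R(q^t)$. This $K$-state controller has $J\le\lambda^*+B\sqrt{2\eta}$.*

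*Proof.* The chain rule and the data processing inequality give

$$\mathrm{KL}(p\|q)\ge\mathrm{KL}(\hat r_p\|\hat r_q)+\sum_w\hat r_p(w)\,\mathrm{KL}\big(T(p,w)\|T(q,w)\big).\tag{4}$$

For (i), let $p^t$ be the beliefs of the discretized model and let $q^t=\pi^t$. Since $R$ preserves means,

$$\mathbb E\,\mathrm{KL}(R(p)\|q)=\mathrm{KL}(p\|q)+\mathbb E\,\mathrm{KL}(R(p)\|p)\le\mathrm{KL}(p\|q)+\eta.$$

For (ii), run the original model with $p^t=\pi^t$, and let $q^t$ be the stored belief. Whenever $\mathrm{KL}(p\|q)<\infty$,

$$\mathbb E\,\mathrm{KL}(p\|R(q))=\mathrm{KL}(p\|q)+\sum_{i:p_i>0}p_i\,\mathbb E\log\frac{q_i}{R(q)_i}\le\mathrm{KL}(p\|q)+\eta.$$

In both cases $\mathbb E\,\mathrm{KL}(p^1\|q^1)$ is finite, and (4) yields

$$\mathbb E\,\mathrm{KL}(\hat r_{p^t}\|\hat r_{q^t})\le\mathbb E\,\mathrm{KL}(p^t\|q^t)-\mathbb E\,\mathrm{KL}(p^{t+1}\|q^{t+1})+\eta.$$

We sum over $t$ and use Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$. This gives $\overline{\operatorname{av}}\,\|\hat r_{p^t}-\hat r_{q^t}\|_1\le\sqrt{2\eta}$. Pinsker's inequality also gives $\mathbb E\|R(p)-p\|_1\le\sqrt{2\eta}$.

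Lemma 1 now proves (ii). In case (i), it provides a policy that uses only past demands and costs at most $\lambda_R+B\sqrt{2\eta}$ in the discretized model. By (2), that cost is at least $\lambda^*$. □

### 4.2. Martingales with Few States

We write $|\cdot|$ for the Euclidean norm. Let $x_0,\dots,x_L$ be a possibly time-inhomogeneous Markov chain with at most $K$ states in each period. Let $Y_t=Y_t(x_t)\in\mathbb R^d$ satisfy $|Y_t(x)|\le\rho$ and $\mathbb E[Y_{t+1}\mid x_t=x]=Y_t(x)$ at every state. For $\sigma>0$ and $t<L$, we call the pair $(t,x)$ *$\sigma$-spread* if

$$\mathbb E\big[\,|v\cdot(Y_{t+1}-Y_t)|\ \big|\ x_t=x\big]\ge\sigma|v|\qquad\text{for all }v\in\mathbb R^d.$$

**Lemma 2.** *The expected number $U$ of $\sigma$-spread pairs visited by the chain satisfies $U^{d+1}\le2KL(8\rho/\sigma)^d$.*

*Proof.* Let $U_t(x)$ be the expected number of spread pairs visited from period $t$ on, given $x_t=x$. For $v\in\mathbb R^d$, define

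$$\Psi_t(v)=\max_x\{U_t(x)-v\cdot Y_t(x)\}.$$

Since $U_L=0$ and $\max_xU_0(x)\ge U$,

$$\Psi_0(v)-\Psi_L(v)\ge U/2\qquad\text{whenever }|v|\le U/(4\rho).\tag{5}$$

By the martingale property,

$$U_t(x)-v\cdot Y_t(x)\le\mathbf 1\{(t,x)\text{ is spread}\}+\Psi_{t+1}(v).$$

For a spread pair, let $E_{t,x}$ be the set of $v$ with $U_t(x)-v\cdot Y_t(x)\ge\Psi_{t+1}(v)$. Applying the last display to a maximizing state shows that

$$\Psi_t(v)-\Psi_{t+1}(v)\le\sum_{x:\,(t,x)\text{ spread}}\mathbf 1\{v\in E_{t,x}\}.\tag{6}$$

If $v,v'\in E_{t,x}$, then every successor of $x$ satisfies

$$U_{t+1}(x_{t+1})-U_t(x)\le\min\{v\cdot(Y_{t+1}-Y_t),\ v'\cdot(Y_{t+1}-Y_t)\}.$$

Given $x_t=x$, the left side has mean $-1$. The right side has mean $-\frac12\mathbb E|(v-v')\cdot(Y_{t+1}-Y_t)|\le-\sigma|v-v'|/2$. Hence $E_{t,x}$ lies in a ball of radius $2/\sigma$.

We sum (6) over $t$ and integrate over the ball in (5). This gives $(U/2)(U/(4\rho))^d\le KL(2/\sigma)^d$. □

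It follows that estimating a $d$-dimensional random walk requires a number of states proportional to the volume of its typical range.

**Proposition 3.** *Let $w_1,w_2,\dots$ be independent and identically distributed on a finite set. Let $\xi_t=\xi(w_t)\in\mathbb R^d$ have mean zero and nonsingular covariance. There is a $\kappa>0$, depending only on the law of $\xi_1$, with the following property. Suppose that $x_0$ is fixed, and that each $x_t$ is computed from $t$, $x_{t-1}$, $w_t$, and fresh randomness and takes at most $\kappa L^{d/2}$ values. Then every function $F$ satisfies*

$$\mathbb E|\xi_1+\dots+\xi_L-F(x_L)|^2\ge\kappa L.$$

*Proof.* Write $\Xi=\xi_1+\dots+\xi_L$, and choose $\sigma>0$ with $\mathbb E|v\cdot\xi_1|\ge2\sigma|v|$ for all $v$. Since $\mathbb E|\Xi|^4=O(L^2)$, there is a constant $a$ such that projection onto the ball of radius $a\sqrt L$ moves $\Xi$ by at most $\sigma\sqrt L/4$ in root mean square.

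Suppose that $\mathbb E|\Xi-F(x_L)|^2\le\sigma^2L/16$, and let $Y_L$ be the projection of $F(x_L)$ onto this ball. Projections are contractions, so $\mathbb E|\Xi-Y_L|^2\le\sigma^2L/4$. By the Markov property, $Y_t=\mathbb E[Y_L\mid x_t]$ is a martingale with respect to the full history. Orthogonality of martingale increments gives

$$\sum_{t<L}\mathbb E|Y_{t+1}-Y_t-\xi_{t+1}|^2\le\sigma^2L/4.$$

At a pair $(t,x)$ that is not $\sigma$-spread, the conditional mean of $|Y_{t+1}-Y_t-\xi_{t+1}|$ exceeds $\sigma$. The expected number of such pairs is therefore at most $L/4$, so $U\ge3L/4$. If the chain has at most $K$ states in each period, Lemma 2 gives

$$(3L/4)^{d+1}\le2KL\big(8a\sqrt L/\sigma\big)^d.$$

Thus $K$ is at least a positive constant times $L^{d/2}$. Any sufficiently small $\kappa$ has the stated property. □

## 5. Discretized Approximation

### 5.1. The Square-Root Grid

Fix a binary tree with leaves $1,\dots,N$, with $N-1$ internal nodes, and with depth $H=\lceil\log_2N\rceil$. A belief is described by the conditional probability $x$ of moving left at each internal node. We set $x=1/2$ at nodes of probability zero. Each coordinate of the belief is then a product of at most $H$ factors of the form $x$ or $1-x$.

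For $n\ge2$, the *square-root grid* consists of the beliefs whose branching probabilities lie among

$$a_k=\frac{k^2}{k^2+(n-k)^2},\qquad k=0,\dots,n.$$

We use two rules on this grid. Both round the branching probabilities independently.

- Rule $R_n^-$ replaces $x$ by one of its two neighboring grid values $\tilde x$, with $\mathbb E\tilde x=x$.
- Rule $R_n^+$ first moves $x$ to the nearest point of $[a_1,a_{n-1}]$. It then rounds to a neighboring grid value in that interval so as to preserve the mean of the log-odds.

By independence, $R_n^-$ is a discretization with at most $(n+1)^{N-1}$ points. Rule $R_n^+$ takes at most $(n-1)^{N-1}$ values, all strictly positive.

**Theorem 1.** *Under Assumption 1, for every transition matrix, every initial belief, and every $n\ge2$,*

$$0\le\lambda^*-\lambda_{R_n^-}\le\frac{3B\sqrt H}{n}.$$

*The controller of Proposition 2(ii) with rule $R_n^+$ satisfies $J\le\lambda^*+15B\sqrt H/n$.*

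*Proof.* The unit vector $(\sqrt{a_k},\sqrt{1-a_k})$ is the normalization of $(k,n-k)$. Normalization is $(\sqrt2/n)$-Lipschitz on vectors of length at least $n/\sqrt2$. Neighboring grid values $a<a'$ therefore satisfy

$$(\sqrt{a'}-\sqrt a)^2+(\sqrt{1-a}-\sqrt{1-a'})^2\le4/n^2.\tag{7}$$

Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. It satisfies $\mathrm{kl}(x'\|x)\le(x'-x)^2(1/x+1/(1-x))$.

Under $R_n^-$, a value $x\in(a,a')$ is rounded with variance $(x-a)(a'-x)$. We have

$$\frac{(x-a)(a'-x)}{x}=a+a'-x-\frac{aa'}{x}\le(\sqrt{a'}-\sqrt a)^2,$$

and the corresponding bound holds with $1-x$ in the denominator. By (7), $\mathbb E\,\mathrm{kl}(\tilde x\|x)\le4/n^2$.

The chain rule expresses $\mathrm{KL}(R_n^-(p)\|p)$ as a sum of such terms over the internal nodes. Each term is weighted by the rounded probability of reaching its node. This weight is independent of the rounding at that node, and the weights sum to at most $H$. Proposition 2(i) thus applies with $\eta=4H/n^2$.

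Under $R_n^+$, first suppose that $a_1\le a\le x\le a'\le a_{n-1}$. Since the mean of the log-odds is preserved,

$$\mathbb E\log\frac x{\tilde x}=\mathbb E\log\frac{1-x}{1-\tilde x}=\mathbb E\,\mathrm{kl}(x\|\tilde x)\le\frac{(a'-a)^2}{a}+\frac{(a'-a)^2}{1-a'}.$$

The odds of neighboring interior grid values differ by a factor of at most 16. Hence $a'/a\le16$ and $(1-a)/(1-a')\le16$. The right side above is then at most 25 times the left side of (7), so it is at most $100/n^2$.

If $x$ lies outside $[a_1,a_{n-1}]$, both logarithms are at most $-\log(1-a_1)\le4/n^2$. Summing along the path to each leaf shows that Proposition 2(ii) applies with $\eta=100H/n^2$. □

The theorem covers periodic, reducible, and arbitrarily slowly mixing chains with the same constant.

### 5.2. The Regular Grid

The regular grid $Q_n$ consists of the beliefs whose coordinates are multiples of $1/n$. It has $\Theta(n^{N-1})$ points for fixed $N$. Lovejoy's triangulation rounds each tail sum $\sum_{j\ge i}p_j$ to $\lfloor n\sum_{j\ge i}p_j+\omega\rfloor/n$, using one common uniform variable $\omega\in[0,1)$. Following Avcı et al. (2020), we write $\lambda_n^*$ for the resulting average cost.

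All our hard instances reduce to a choice between two order-up-to levels. Suppose that demand takes values in $\{1,\dots,W\}$, and put

$$M_0=(l+1)W,\qquad\varphi(\pi)=-f(\pi,M_0)=(b+h)\mathbb P_\pi\{w_1=\dots=w_{l+1}=W\}-h.$$

**Lemma 3.** *Suppose that $f(\pi^t,M_0-1)\le0$ almost surely for every $t$. Then the myopic policy is optimal. Every discretization, with beliefs $q^t$, satisfies*

$$\lambda^*-\lambda_R\ge\tfrac12\,\underline{\operatorname{av}}\,\big(|\varphi(q^t)|-|\varphi(\pi^t)|\big).\tag{8}$$

*For any policy, set $\chi_t=1$ if $z_t\ge M_0$ and $\chi_t=-1$ otherwise. Then*

$$J-\lambda^*\ge\tfrac12\,\underline{\operatorname{av}}\,\big(|\varphi(\pi^t)|-\chi_t\varphi(\pi^t)\big).\tag{9}$$

*Proof.* The convex function $g(\pi^t,\cdot)$ is minimized at $M_0-1$ or $M_0$. Demand is at least one, so a policy that uses only these levels can choose either in every period. Thus the myopic policy is optimal.

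Let $\bar g$ be the mean of the costs at these two levels. The better level costs $\bar g-|\varphi|/2$. Using it in the discretized model proves (8), because $\mathbb E\bar g(q^t)=\mathbb E\bar g(\pi^t)$ by (2). Convexity gives $g(\pi^t,z_t)\ge\bar g(\pi^t)-\chi_t\varphi(\pi^t)/2$, which proves (9). □

From now on, put

$$r_*=\Big(\frac h{b+h}\Big)^{1/(l+1)},\qquad c_0=(b+h)(l+1)r_*^{\,l}.$$

The letters $c$ and $C$ denote positive constants that may change between lines. They, and the constants in $O(\cdot)$, depend only on $N,b,h,l$, and $\mu$. In particular, they do not depend on the small parameter $s$ until we fix it.

**Theorem 2.** *(i) Under Assumption 1, $0\le\lambda^*-\lambda_n^*\le B\sqrt{2N/n}$.*

*(ii) Let $N\ge3$ and $\mu\ge3$. For every sufficiently large $n$, there is an instance satisfying Assumption 1, with strictly positive $P$, on which every discretization with values in $Q_n$ has $\lambda^*-\lambda_R\ge c/\sqrt n$.*

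*Proof.* (i) Lovejoy's rule rounds each $p_i$ to an adjacent multiple of $1/n$ and preserves its mean. The variance of that coordinate is therefore at most $p_i/n$. Hence

$$\mathbb E\,\mathrm{KL}(R(p)\|p)\le\sum_{i:p_i>0}\frac{\operatorname{Var}(R(p)_i)}{p_i}\le\frac Nn,$$

and Proposition 2(i) applies.

(ii) For $0<s\le1/12$, put $\alpha=s/n$, $\beta=s^2/n$, and $\Delta=s\sqrt\beta$. Every state moves to state 2 with probability $\beta$. State 1 stays put with probability $1-2\beta$, and every other state moves to state 1 with probability $\beta$. The rest of each row is divided equally among states $3,\dots,N$. Thus

$$(\pi P)_1-\tfrac13=(1-3\beta)\big(\pi_1-\tfrac13\big),\qquad(\pi P)_2=\beta.\tag{10}$$

Let $\pi^1$ be the stationary distribution.

Demand takes values in $\{1,2,3\}$. In state 2 it equals 1. In any other state $i$, we set $r_i(1)=\alpha$ and $r_i(3)=r_*+\Delta(\mathbf 1\{i=1\}-\frac13)$. Then

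$$\varphi(\pi)=c_0\Delta\big(\pi_1-\tfrac13\big)+O(1/n+\pi_2).\tag{11}$$

The exact belief always has $\pi_2^t=\beta$. As $n$ grows, $\mathbb P_{\pi^t}\{\Sigma\ge M_0-1\}$ therefore tends uniformly to a limit greater than $r_*^{\,l+1}$. Lemma 3 applies for large $n$.

The exact belief stays close to its mean. By Bayes' rule, the conditional variance of $\pi_1^{t+1}$ is at most

$$\sum_w\frac{(r_1(w)-\hat r_{\pi^t}(w))^2}{\hat r_{\pi^t}(w)}\le\frac{\beta^2}{\alpha}+C(\Delta+\beta)^2\le Cs\beta.$$

With (10), this gives $\mathbb E(\pi_1^t-\frac13)^2\le Cs$ for every $t$.

The discretized belief fluctuates much more. Given $q^t$, the event $\{q_2^{t+1}>0,\ w_{t+1}=1\}$ has probability at least $\mathbb E[q_2^{t+1}\mid q^t]=\beta$. On this event $q_2^{t+1}\ge1/n$, so

$$T_1(q^{t+1},1)\le\beta+n\alpha\le1/6.$$

Write $A_t=q_1^t-\frac13$. The conditional mean of $q_1^{t+2}$ is at least $\frac13-|A_t|$, and rounding can only add variance. Hence

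$$\operatorname{Var}(A_{t+2}\mid q^t)\ge\beta\big((\tfrac16-|A_t|)^+\big)^2\ge\beta\big(\tfrac1{72}-A_t^2\big).$$

By (10), $\mathbb EA_{t+2}^2\ge(1-13\beta)\mathbb EA_t^2+\beta/72$. It follows that

$$\liminf_t\mathbb E|A_t|\ge\liminf_t\mathbb EA_t^2\ge1/936.$$

Since $\mathbb Eq_2^t=\beta$, relations (8) and (11) give

$$\lambda^*-\lambda_R\ge\frac{c_0s^2}{2\sqrt n}\Big(\frac1{936}-C\sqrt s\Big)-\frac Cn.$$

We fix $s$ small and take $n$ large. □

In this instance, rounding the probability $\beta$ to zero or to at least $1/n$ acts as an advance warning. It tells the discretized firm which unusually low demands come from state 2, and that information remains useful for order $n$ periods. The transition probabilities in the 108 instances of Avcı et al. (2020) are all at least 0.05, so their finest grids are not exposed to this effect.

## 6. Optimality of the Rate

We now show that neither a different grid nor a different use of memory improves the rate in Theorem 1.

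### 6.1. A Family of Slowly Changing Markets

Put $d=N-1$, and let $u$ be the uniform belief. Let $\mathcal H$ be the $d$-dimensional space of row vectors whose coordinates sum to zero. Let $\Lambda$ be the sum of the Laplacian matrix of the path $1,2,\dots,N$ and the orthogonal projection onto $\mathcal H$.

Fix a strictly positive mass function $r$ on $\{1,\dots,N\}$ with $r(N)=r_*$. For $s\in(0,1]$ and a large integer $n$, define

$$P=I-\frac{\Lambda}{n^2},\qquad r_i(w)=r(w)+\frac sn\Big(\mathbf 1\{w=i\}-\frac1N\Big),\qquad\pi^1=u.$$

The matrix $P$ is symmetric and strictly positive, and Assumption 1 holds if $\mu\ge N$. Since $r(N-1)>0$, Lemma 3 applies for large $n$, with

$$\varphi(\pi)=\frac{c_0s}{n}\Big(\pi_N-\frac1N\Big)+O(n^{-2}).\tag{12}$$

The eigenvalues of $\Lambda$ on $\mathcal H$ lie in $[1,5]$. For a given eigenvalue, an eigenvector of the path Laplacian is determined by its last coordinate. The eigenvalues are therefore distinct, and each eigenvector has a nonzero last coordinate. By the Vandermonde determinant, the map $x\mapsto((xe^{-k\Lambda})_N)_{k=1}^d$ is injective on $\mathcal H$. Since $P^{n^2}\to e^{-\Lambda}$, we have for large $n$

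$$\sum_{k=1}^d\big(xP^{kn^2}\big)_N^2\ge c|x|^2,\qquad x\in\mathcal H.\tag{13}$$

Thus today's order depends essentially on one coordinate of the belief, but every direction matters for some later order.

Let $e_w$ be the $w$th unit vector. Bayes' rule reads

$$T(\pi,w)=\Big(\pi+\frac sn\,\zeta(\pi,w)\Big)P,\qquad\zeta(\pi,w)=\frac{\pi_w(e_w-\pi)}{\hat r_\pi(w)}.\tag{14}$$

Put $\xi(w)=\zeta(u,w)=(e_w-u)/(Nr(w))$. Under $r$, this vector has mean zero and nonsingular covariance on $\mathcal H$. We define the rescaled belief and its linear approximation by

$$X_t=\frac{\pi^t-u}{s},\qquad Z_1=0,\qquad Z_{t+1}=\Big(Z_t+\frac{\xi(w_t)}n\Big)P.$$

**Lemma 4.** *For large $n$ and all $t$, $\|X_t\|_{L^4}\le C$ and $\|X_t-Z_t\|_{L^4}\le Cs$.*

*Proof.* We use Burkholder's inequality in the form $\|\sum_j\delta_j\|_{L^4}^2\le C\sum_j\|\delta_j\|_{L^4}^2$ for martingale differences $\delta_j$. By (14),

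$$X_t=\frac1n\sum_{j<t}\zeta(\pi^j,w_j)P^{t-j}.$$

The vectors $\zeta(\pi^j,w_j)$ are bounded martingale differences, and $P$ contracts $\mathcal H$ by a factor of at most $1-n^{-2}$. This proves the first bound.

The difference $Z_t-X_t$ is the same sum with $\xi(w_j)-\zeta(\pi^j,w_j)$ in place of $\zeta(\pi^j,w_j)$. This vector has length at most $Cs|X_j|$. Since $\hat r_\pi(w)-r(w)=(s/n)(\pi_w-1/N)$, its conditional mean has length at most $Cs^2|X_j|/n$. The centered terms contribute at most $Cs$ by Burkholder's inequality. The conditional means contribute at most $Cs^2$ by the triangle inequality. □

### 6.2. The Lower Bound

**Theorem 3.** *Fix $N\ge2$, $b,h>0$, $l\ge0$, $\mu\ge N$, and $D\ge1$. There is a $c>0$ such that, for every $K$, some instance satisfying Assumption 1 has both of the following properties:*

*(i) every $K$-point discretization satisfies $\lambda^*-\lambda_R\ge cK^{-1/(N-1)}$;*

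*(ii) every $K$-state controller satisfies $J-\lambda^*\ge cK^{-1/(N-1)}$.*

*In this instance $P$ is symmetric and strictly positive, demand lies in $\{1,\dots,N\}$, and the myopic policy is optimal.*

*Proof.* We use the instances of Section 6.1. We show that, once $s$ is fixed small enough, both errors are at least a constant times $1/n$ whenever $n$ is large and $K/n^d$ is small. Choosing $n=\lceil C'K^{1/d}\rceil$ with a sufficiently large constant $C'$ then proves the theorem.

(i) Let $q^t$ be the discretized beliefs. Fix $t$, put $L=n^2$, and consider

$$Y_j=(q^{t+j}-u)P^{L-j},\qquad0\le j\le L.$$

This is a martingale in $\mathcal H$ with $|Y_j|\le1$, driven by a Markov chain with at most $K$ states.

Suppose that $q=q^{t+j}$ satisfies $|q-u|\le1/(2N)$. For $v\in\mathcal H$, put $v'=vP^{L-j}$, so that $|v'|\ge c|v|$. Rounding preserves means, so Jensen's inequality and (14) give

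$$\mathbb E\big[\,|v\cdot(Y_{j+1}-Y_j)|\ \big|\ q\big]\ge\frac sn\sum_wq_w|v'_w-v'\cdot q|\ge\frac{s|v'|}{2Nn}\ge\frac{cs}{n}|v|.$$

By Lemma 2, the expected number $U$ of such periods in the window satisfies

$$(U/L)^{d+1}\le CK/(sn)^d.$$

If $K/(sn)^d$ is small, then $U\le L/2$ in every window, and hence $\underline{\operatorname{av}}\,|q^t-u|\ge1/(4N)$. Jensen's inequality and (13) imply

$$\sum_{k=1}^d\mathbb E\Big|q_N^{t+kn^2}-\frac1N\Big|\ge\mathbb E\sum_{k=1}^d\Big|\big((q^t-u)P^{kn^2}\big)_N\Big|\ge c\,\mathbb E|q^t-u|.$$

Thus $\underline{\operatorname{av}}\,|q_N^t-1/N|\ge c$. Lemma 4 gives $\mathbb E|\pi_N^t-1/N|\le Cs$. By (8) and (12),

$$\lambda^*-\lambda_R\ge\frac{s(c-Cs)}{n}-\frac C{n^2},$$

as required.

(ii) Let $x_t$ consist of the controller's memory and the inventory position at the start of period $t$. It takes at most $K(M+N+1)$ values. Define the nonnegative loss

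$$\Gamma_t=|(Z_t)_N|-\chi_t(Z_t)_N.$$

Fix a period $t_0$ and a constant $a\in(0,1)$, to be chosen in Step 2. Put

$$L=\lfloor an^2\rfloor,\qquad t_*=t_0+L,\qquad t_k=t_*+kn^2\quad(1\le k\le d).$$

We show that $\mathbb E\Gamma_{t_k}$ is bounded away from zero for some $k$.

*Step 1: Passing to independent demands.* Let $\mathbb P^0$ be the law under which the demands before $t_0$ are unchanged and the later demands are independent draws from $r$. The controller runs as before.

Each of the at most $(d+1)n^2$ demands from $t_0$ to $t_d-1$ contributes at most $Cs^2/n^2$ to the relative entropy of the true law with respect to $\mathbb P^0$. Up to the decision in period $t_d$, the two laws are therefore within $Cs$ in total variation. We have $\|Z_t\|_{L^4}\le C$ under both laws, by Lemma 4 and Burkholder's inequality. The Cauchy–Schwarz inequality gives

$$|\mathbb E\Gamma_{t_k}-\mathbb E^0\Gamma_{t_k}|\le C\sqrt s.\tag{15}$$

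Steps 2 and 3 take place under $\mathbb P^0$.

*Step 2: The controller forgets part of $Z_{t_*}$.* We have

$$Z_{t_*}=Z_{t_0}P^L+\frac1n\sum_{j=0}^{L-1}\xi(w_{t_0+j})P^{L-j}.$$

Each power of $P$ in the sum is within $5a$ of $I$ in operator norm. Replacing these powers by $I$ changes $Z_{t_*}$ by at most $Ca\sqrt L/n$ in root mean square.

Let $\mathcal G$ be generated by the demands before $t_0$, by $x_{t_0}$, and by $x_{t_*}$. Suppose that $K(M+N+1)\le\kappa L^{d/2}$, which holds when $K/n^d$ is small. We apply Proposition 3 conditionally on the demands before $t_0$ and on $x_{t_0}$. This yields

$$\big\|Z_{t_*}-\mathbb E^0[Z_{t_*}\mid\mathcal G]\big\|_{L^2}\ge(\sqrt\kappa-Ca)\frac{\sqrt L}{n}.$$

We now fix $a$ small enough that the right side is at least a positive constant. By (13), there is a $k$ for which

$$V=\big(Z_{t_*}P^{kn^2}\big)_N\quad\text{and}\quad\bar V=\mathbb E^0[V\mid\mathcal G]$$

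satisfy $\mathbb E^0(V-\bar V)^2\ge c$.

*Step 3: The forgotten part affects a later order.* Write $(Z_{t_k})_N=V+V'$, where

$$V'=\frac1n\sum_{j=1}^{kn^2}\big(\xi(w_{t_k-j})P^j\big)_N.$$

The decision $\chi_{t_k}$ is a function of $x_{t_*}$ and of the demands and random draws from period $t_*$ on. Those demands and draws are independent of $(V,\mathcal G)$. Therefore

$$\mathbb E^0\big[\chi_{t_k}(V+V')\big]=\mathbb E^0\big[\chi_{t_k}(\bar V+V')\big]\le\mathbb E^0|\bar V+V'|.$$

With $\psi_n(x)=\mathbb E^0|x+V'|$, we obtain

$$\mathbb E^0\Gamma_{t_k}\ge\mathbb E^0\psi_n(V)-\mathbb E^0\psi_n(\bar V).\tag{16}$$

The law of $V'$ does not depend on $s$ or $t_0$. By the Lindeberg central limit theorem, it converges to a centered normal law with variance

$$\int_0^k\operatorname{Var}\big((\xi e^{-\tau\Lambda})_N\big)\,d\tau>0.$$

Its second moments are bounded, so it also converges in Wasserstein-1 distance. Hence $\psi_n$ converges uniformly to a convex function $\psi$ whose second derivative is twice this normal density.

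The fourth moments of $V$ and $\bar V$ are bounded. We can therefore choose a constant $\rho$ such that the event $E=\{|V|\le\rho,\ |\bar V|\le\rho\}$ satisfies $\mathbb E^0[(V-\bar V)^2\mathbf 1_E]\ge c$. Since $\psi''$ has a positive lower bound on $[-\rho,\rho]$,

$$\mathbb E^0\psi(V)-\mathbb E^0\psi(\bar V)=\mathbb E^0\big[\psi(V)-\psi(\bar V)-\psi'(\bar V)(V-\bar V)\big]\ge c.$$

By (16), $\mathbb E^0\Gamma_{t_k}\ge c$ for large $n$, uniformly in $t_0$ and in the controller.

*Step 4: Returning to costs.* The losses are nonnegative, so (15) gives $\sum_{k=1}^d\mathbb E\Gamma_{t_k}\ge c-C\sqrt s$ for every $t_0$. We average over $t_0$ and use Lemma 4 to replace $Z_t$ by $X_t$:

$$\underline{\operatorname{av}}\,\big(|(X_t)_N|-\chi_t(X_t)_N\big)\ge c-C\sqrt s.$$

Relations (9) and (12) now yield

$$J-\lambda^*\ge\frac{s^2(c-C\sqrt s)}{n}-\frac C{n^2}.$$

We fix $s$ small enough for both parts, which completes the proof. □

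Combining Theorems 1–3 gives the rates announced in Section 1.

**Corollary 1.** *Fix the parameters as in Theorem 3, and let $\varepsilon\to0$. The smallest $K$ such that every instance satisfying Assumption 1 has a $K$-state controller with $J\le\lambda^*+\varepsilon$ is $\Theta(\varepsilon^{-(N-1)})$. The same holds for $K$-point discretizations with $\lambda^*-\lambda_R\le\varepsilon$. For $N\ge3$, the smallest regular grid that guarantees this accuracy has $\Theta(\varepsilon^{-2(N-1)})$ points.*

## 7. Concluding Remarks

Under Assumption 1, the average-cost inventory problem with hidden Markov demand can be approximated at a rate that does not depend on how the demand chain mixes. The square-root grid gives both a lower bound and an implementable policy at this rate. In the worst case, no discretization and no finite-state controller does better by more than a constant factor. This is so even on instances where the myopic policy is optimal, so a simple ordering rule need not have a simple summary of the demand history.

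Our hard instances vary with the size of the approximation, and a fixed instance may converge faster. We have not optimized the dependence of the constants on $N$. For $N=2$, our results place the worst-case error of the regular grid between the orders $1/n$ and $1/\sqrt n$ without determining it.

The main property of the inventory system behind our upper bounds is that the relative value of stock is bounded uniformly over transition matrices. Establishing such a bound for systems with fixed ordering costs or several echelons would be the natural first step toward extending them.
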